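# Rigidity and Flexibility of Approximate Koopman Linearization of Control-Affine Systems with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Koopman linearizations of control systems are rare, so one would like to know how small the error of a lifted linear model can be made. We study this question for smooth control-affine systems with bounded inputs on a compact set, allowing any lifted dimension and any 1-Lipschitz decoder. Without feedback, we give finitely many Lie bracket conditions that are necessary and sufficient for the error to be arbitrarily small, locally and on a finite horizon. With static feedback, the bracket obstructions disappear. If the $m$ control vector fields are independent, and the equilibria can be reached from a common state and held, then the optimal error over an infinite horizon equals the nonlinear $m$-width of the set of equilibria. The upper bound needs no reachability. In particular, with independent control vector fields, the error can be made arbitrarily small near every linearly controllable equilibrium, in a fixed lifted dimension. We also show that if the error tends to zero along equicontinuous liftings, then the involutivity conditions of feedback linearization hold wherever the relevant ranks are constant.

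## I. Introduction

Lifted linear models $\dot z=Az+Bu$, with $z=\Phi(x)$, are widely used to predict and control nonlinear systems [2]. The lifting is often learned together with a nonlinear decoder [3], and sometimes with a state-dependent transformation of the input [4].

Deka [1] showed that a smooth lifting can be exact only if the vector fields $\operatorname{ad}_f^k g_i$ commute and span a distribution of constant rank. He also showed that these conditions are sufficient on an invariant submanifold through an equilibrium, and he compared them with feedback linearizability.

A learning algorithm, however, only needs a sequence of models whose errors tend to zero. Along such a sequence the dimension, the matrices and the derivatives of $\Phi$ may all diverge. Conditions obtained by differentiating an exact identity need not survive. We show that they survive when the input is left unchanged, and that they do not when feedback is allowed.

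### A. Contributions

Inputs are bounded throughout, and errors are normalized by requiring a 1-Lipschitz decoder. The results with feedback assume independent control vector fields.

- Without feedback, we characterize local approximate linearizability on a finite horizon (Theorem 1). The commutativity condition of [1] remains. Its rank condition is replaced by the requirement that the $\operatorname{ad}_f^k g_i$ satisfy the same linear relations at all points.
- With feedback, we bound the optimal error, uniformly in time, by the best error of an autoencoder with $m$ latent variables for the *set of equilibria*. On an infinite horizon the two are equal if the equilibria can be reached from a common state and held (Theorem 2). This result is global and involves no Lie brackets.
- We show that vanishing error with equicontinuous liftings forces the distributions of feedback linearization to be involutive wherever their ranks are constant (Theorem 3). No bound on the dimension, the matrices or the feedback is assumed.

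### B. Related work

Exact linearization without lifting is classical, both without feedback [7] and with it [8], [9]. Baratchart and Pomet [10] proved that topological feedback equivalence to a controllable linear system implies smooth equivalence at generic points. This is the closest predecessor of Theorem 3, which allows lifting and nonzero errors. Approximate feedback linearization in the sense of [11], [12] discards higher-order terms, so its accuracy improves as the domain shrinks. Our domain stays fixed as the error tends to zero.

Shang, Haseli, Cortés and Zheng [5] characterize Koopman linear embeddings in discrete time when the state is recovered linearly. They note that their cascade structure is also necessary for arbitrarily accurate approximation, because limits of affine maps are affine. Our normal form (7) is a counterpart of that structure, but the limiting argument does not apply to nonlinear decoders that vary with the accuracy. Heeg and Worthmann [6] treat continuous time with the coordinates among the observables, and analyze the bias of given dictionaries.

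The width in Theorem 2 is that of DeVore, Howard and Micchelli [13]. Our construction combines frequency multiplexing with Nash's spirals [14], the colored covers of dimension theory [15] and Luenberger observers [16]. That an excess of equilibria can obstruct feedback design is familiar from Brockett [17].

Section II formulates the problem. Section III proves Theorems 1 and 2, and Section IV treats equicontinuous liftings and controllable systems. Examples and conclusions follow in Sections V and VI.

**Notation.** Norms are Euclidean, and $\mathbb 1_i$ is the $i$th standard basis vector. We write $[v,w]=\nabla w\cdot v-\nabla v\cdot w$ and $L_v\phi=\nabla\phi\cdot v$. For continuous $\phi$, Lie derivatives are taken in the weak sense, and $\langle\cdot,\cdot\rangle$ denotes the pairing with test functions. The flow of $f$ is $\varphi_t$.

## II. Preliminaries

Consider

$$\dot x=f(x)+g(x)u,\qquad g=[g_1,\dots,g_m],\tag{1}$$

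where $m\ge1$ and the vector fields are smooth on an open set $X\subseteq\mathbb R^n$. Fix an input bound $\rho\in(0,\infty)$. Given a compact set $K\subset X$ and a horizon $T\in(0,\infty]$, a trajectory is *admissible* if it lasts at most $T$, stays in $K$, and has a measurable input with $|u|\le\rho$.

**Definition 1** (Approximate Koopman linearization). An *$\varepsilon$-linearization with feedback* consists of a continuous lifting $\Phi:K\to\mathbb R^N$, matrices $A,B$, and a continuous input transformation $v=\alpha(x)+\beta(x)u\in\mathbb R^m$ with $\beta(x)$ invertible. We require that

$$|\Phi(x)-\Phi(x')|\ge|x-x'|\qquad\text{for all }x,x'\in K,\tag{2}$$

and that along every admissible trajectory the solution of $\dot z=Az+Bv$, $z(0)=\Phi(x(0))$, satisfies

$$|z(t)-\Phi(x(t))|\le\varepsilon.\tag{3}$$

The infimum of such $\varepsilon$, over all these choices and all $N$, is denoted by $E_{\rm fb}(K,T)$. The infimum under the restriction $v=u$ is denoted by $E_0(K,T)$.

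Condition (2) prevents one from reducing the error by shrinking $\Phi$. Every smooth embedding satisfies it on $K$ after scaling, so the linearizations of [1] on neighborhoods of $K$ have $\varepsilon=0$. By Kirszbraun's extension theorem [18], (2) holds exactly when there is a 1-Lipschitz decoder $\Psi:\mathbb R^N\to\mathbb R^n$ with $\Psi\circ\Phi=\mathrm{id}$. Then (3) gives $|\Psi(z(t))-x(t)|\le\varepsilon$.

**Problem 1.** Determine from $f$ and $g$ when $E_0$ and $E_{\rm fb}$ vanish.

**Definition 2** (Adjoint fields). Let $G_j^0=g_j$ and $G_j^{k+1}=[f,G_j^k]$, so that $G_j^k=\operatorname{ad}_f^kg_j$. Set $\Delta_{-1}=0$ and

$$\Delta_k(x)=\operatorname{span}\{G_j^l(x):1\le j\le m,\ 0\le l\le k\}.$$

We call $\Delta_k$ *involutive* if it contains the brackets of these generators at every point.

**Definition 3** (Equilibria and width). The set of equilibria in $K$ is $\Sigma=\{x\in K:f(x)\in\Delta_0(x)\}$. Its *nonlinear $m$-width* is

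$$\operatorname{wid}_m(\Sigma)=\inf_{\eta,D}\ \sup_{x\in\Sigma}|x-D(\eta(x))|,$$

where $\eta:\Sigma\to\mathbb R^m$ and $D:\mathbb R^m\to\mathbb R^n$ are continuous. The empty set has width zero.

By Tietze's theorem, a compact set that embeds in $\mathbb R^m$ has zero $m$-width. We will use two classical results.

**Proposition 1** (Feedback linearization [8], [9]). *Let $f(x_*)=0$ and $\dim\Delta_{n-1}(x_*)=n$. Smooth local coordinates and an invertible static feedback transform (1) into a controllable linear system near $x_*$ if and only if $\Delta_0,\dots,\Delta_{n-1}$ are involutive and of constant rank near $x_*$.*

**Proposition 2** (Flow-box theorem [9]). *Pointwise independent, commuting smooth vector fields are coordinate vector fields in some chart around each point.*

We also need the first variation of (1); see [19]. Let $F_x^t(u)$ be the state reached from $x$ at time $t$, and let $M(t,s)$ be the transition matrix of the variational equation along this trajectory. For a vector field $Y$, put $\sigma_Y(s)=M(t,s)Y(x(s))$. The map $F_x^t$ is $\mathcal C^1$ on its domain in $L^\infty$, and

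$$\nabla F_x^t(u)\,d=\sum_j\int_0^t\sigma_{g_j}(s)\,d_j(s)\,ds,\qquad \dot\sigma_Y=\sigma_{[f,Y]}+\sum_iu_i\,\sigma_{[g_i,Y]}.\tag{4}$$

## III. Main results

### A. Linearization without feedback

We begin with a lower bound that can be read off from four trajectories.

**Proposition 3** (Four-trajectory bound). *Suppose that $F_x^t(u+d)=F_x^t(u)$. If the four trajectories involved are admissible, then for any $x'$ and $u'$,*

$$E_0(K,T)\ge\tfrac14\,\big|F_{x'}^t(u'+d)-F_{x'}^t(u')\big|.\tag{5}$$

*Proof.* Take an $\varepsilon$-linearization with $v=u$. Adding $d$ to any input changes $z(t)$ by the same vector $\zeta=\int_0^te^{A(t-s)}Bd(s)\,ds$. The first pair of trajectories and (3) give $|\zeta|\le2\varepsilon$. The lifted endpoints of the second pair are therefore at most $4\varepsilon$ apart. Now apply (2). ∎

**Theorem 1** (Necessity and sufficiency without feedback). *Let $x_*\in X$ and $0<T<\infty$. Then $E_0(K,T)=0$ for some compact neighborhood $K$ of $x_*$ if and only if, on some open neighborhood of $x_*$:*

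*(i) every linear combination of the $G_j^k$, $k\le n$, with constant coefficients that vanishes at one point vanishes identically, and*

*(ii) $[G_i^k,G_j^l]=0$ for all $i,j$ and all $k,l\le n$.*

*Proof.* ($\Rightarrow$) Choose an open ball $\Omega$ around $x_*$ and $t\in(0,T]$ such that all trajectories from $\Omega$ with $|u|\le\rho$ stay in $K$ up to time $t$. By (5), for $s\le t$, $x,x'\in\Omega$ and inputs bounded by $\rho$,

$$F_x^s(u+d)=F_x^s(u)\ \Longrightarrow\ F_{x'}^s(u'+d)=F_{x'}^s(u').\tag{6}$$

*Step 1: the first variations lie in a finite-dimensional space.* Choose $u_*$ maximizing the rank of $\nabla F_{x_*}^t$ on $\{\|u\|_\infty<\rho\}$, and let $d\in\ker\nabla F_{x_*}^t(u_*)$. Take a finite-dimensional affine slice through $u_*$ that contains the direction $d$ and attains this rank. On it the rank is constant near $u_*$. The constant rank theorem gives a curve $d_\theta=\theta d+o(\theta)$ with $F_{x_*}^t(u_*+d_\theta)=F_{x_*}^t(u_*)$.

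Applying (6) and differentiating at $\theta=0$, we get $\nabla F_x^t(u)\,d=0$ for all $x\in\Omega$ and $\|u\|_\infty<\rho$. By (4), every row of every matrix function $[\sigma_{g_1},\dots,\sigma_{g_m}]$ therefore belongs to one space $V$, spanned by the $n$ rows obtained at $(x_*,u_*)$.

*Step 2: commutativity.* Suppose that $[g_i,G_j^k](x)\ne0$ for some $x\in\Omega$ and some $i,j$, with $k$ minimal. Start at $x$, and apply the input $\frac\rho2\mathbb 1_i$ until a small time $s_0$ and zero afterwards. By (4) and minimality, while the trajectory stays in $\Omega$,

$$\sigma_{g_j}^{(k+1)}=\sigma_{G_j^{k+1}}+u_i\,\sigma_{[g_i,G_j^k]}.$$

Thus $\sigma_{g_j}$ is smooth except at $s_0$, where this derivative jumps. Different values of $s_0$ give infinitely many linearly independent functions, contradicting Step 1. Hence all $[g_i,G_j^k]$ vanish on $\Omega$. The Jacobi identity

$$[G_i^{k+1},G_j^l]=[f,[G_i^k,G_j^l]]-[G_i^k,G_j^{l+1}]$$

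now gives (ii), for all $k,l$, by induction.

*Step 3: linear relations.* Let $\mathfrak a$ be the real span of all the fields $G_j^k$ on $\Omega$. For $u=0$, (4) gives $G_j^k(x)=M(t,0)^{-1}\sigma_{g_j}^{(k)}(0)$. So every linear relation among the functionals $h\mapsto h_j^{(k)}(0)$ on $V\cap\mathcal C^\infty$ also holds among the $G_j^k$. Hence $\mathfrak a$ is finite-dimensional.

Let $Y\in\mathfrak a$ vanish at $x\in\Omega$, and let $x'\in\Omega$. Choose $s\in(0,t]$ so small that the drift trajectories of both points stay in $\Omega$. The fields $e^{r\operatorname{ad}_f}g_j$, $0\le r\le s$, span $\mathfrak a$. Thus, for some bounded $d$,

$$Y=\sum_j\int_0^sd_j(r)\,e^{r\operatorname{ad}_f}g_j\,dr.$$

Near $x$ and $x'$, the field $e^{r\operatorname{ad}_f}g_j$ is the pullback of $g_j$ by $\varphi_r$. Under the input $\theta d$ with $\theta$ small, the curve $\xi(r)=\varphi_{-r}(x(r))$ therefore solves $\dot\xi=\theta\sum_jd_j(r)(e^{r\operatorname{ad}_f}g_j)(\xi)$. Since these fields commute, $\xi(s)$ is obtained by following $Y$ for time $\theta$.

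It follows that $F_x^s(\theta d)=F_x^s(0)$. By (6), the flow of $Y$ also fixes $x'$, so $Y(x')=0$. This proves (i).

($\Leftarrow$) Let $\mathfrak a_k$ be the real span of the $G_j^l$ with $l\le k$. By (i), $\dim\mathfrak a_n\le n$. Two consecutive terms of $0\subseteq\mathfrak a_0\subseteq\dots\subseteq\mathfrak a_n$ must then agree, so $\mathfrak a_n$ is $\operatorname{ad}_f$-invariant.

A basis of $\mathfrak a_n$ commutes and is pointwise independent. Proposition 2 gives coordinates $(y,w)$, centered at $x_*$, in which it consists of the fields $\partial/\partial y_i$. Both $g_j$ and $[f,\partial/\partial y_i]$ are constant combinations of these fields. On a closed coordinate box $K$, the system is therefore

$$\dot y=A_0y+B_0u+a(w),\qquad\dot w=h(w).\tag{7}$$

Extend $a$ and $h$ smoothly with compact support, and put $q_0(w)=(w,a(w))$. Given $\delta>0$, Bernstein approximation in $t$ provides smooth $q_1,\dots,q_p$ such that

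$$\Big|q_0(w(t))-\sum_{k=0}^p\frac{t^k}{k!}\,q_k(w(0))\Big|\le\delta$$

for $t\le T$ and all initial states in $K$. For $\gamma>0$, use the lifting $(y,q_0,\gamma q_1,\dots,\gamma q_p)$ and the model

$$\dot{\hat y}=A_0\hat y+B_0u+\pi\xi_0,\qquad\dot\xi_0=\xi_1/\gamma,\qquad\dot\xi_k=\xi_{k+1}\ \ (1\le k\le p),$$

where $\xi_{p+1}=0$ and $\pi$ selects the second block of $\xi_0$.

The errors in $\hat y$ and $\xi_0$ are $O(\delta)$, independently of $\gamma$. The other errors tend to zero with $\gamma$. Since the lifting contains $(y,w)$, multiplication by a constant depending only on the chart gives (2). Hence $E_0(K,T)=0$. ∎

### B. Linearization with feedback

**Theorem 2** (Optimal error with feedback). *Let $g_1,\dots,g_m$ be independent on the compact set $K$.*

*(i) For every $T\le\infty$, we have $E_{\rm fb}(K,T)\le\operatorname{wid}_m(\Sigma)$. Every error larger than the width is achieved with*

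$$N=n+m+3(n+1)^2,$$

*a smooth lifting, a Hurwitz matrix $A$ and a smooth feedback $v=u+\alpha(x)$.*

*(ii) Suppose that each point of a dense subset of $\Sigma$ can be reached from one common state by an admissible trajectory, and then held by a constant input with $|u|\le\rho$. Then*

$$E_{\rm fb}(K,\infty)=\operatorname{wid}_m(\Sigma).$$

The idea behind (i) is as follows. Away from $\Sigma$, there are local functions of the state that advance at nearly unit speed under every admissible input. These clocks generate carrier waves, which let a single component of $v$ carry all the state coordinates at different frequencies. At an equilibrium the carriers stop, and only the $m$ constant components of $v$ remain.

*Proof.* (i) Translate the coordinates so that $K\subset[0,\infty)^n$, and put $C_0=1+\max_K|x|$. Fix $r>\operatorname{wid}_m(\Sigma)$ and $\delta\in(0,1)$. Below, $C$ denotes constants that depend only on $n$, $C_0$ and $\rho$. A dot over a function of $x$ denotes its derivative along (1). Suprema are taken over $x\in K$ and $|u|\le\rho$.

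*Step 1: coordinates near the equilibria.* The set $\Sigma$ is compact because the $g_i$ are independent. Choose $\eta,D$ with $|x-D(\eta(x))|<r$ on $\Sigma$. By uniform approximation, we may take both maps smooth and globally defined, with $D$ Lipschitz. Multiplying by a cutoff gives a smooth map $\Theta$ and an open set $O\supseteq\Sigma$ such that

$$|\Theta|\le r\ \text{ everywhere},\qquad\Theta(x)=x-D(\eta(x))\ \text{ on }O.\tag{8}$$

If $\Sigma$ is empty, take $O$ empty and all these maps zero.

*Step 2: clocks away from the equilibria.* At each $x\in K\setminus O$ there is a row vector $p$ with $pf(x)=1$ and $pg(x)=0$. On a neighborhood of $x$, the linear function $\tau$ with gradient $p$ then satisfies $|\dot\tau-1|\le\delta$ for all $|u|\le\rho$.

Take a fine triangulation of $\mathbb R^n$. In its barycentric subdivision, the open stars of the barycenters of the $\ell$-dimensional simplices are pairwise disjoint. Let $V_\ell$ be the union of those that meet $K\setminus O$. The sets $V_0,\dots,V_n$ cover $K\setminus O$.

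If the mesh is small enough, each of these stars lies in one of the neighborhoods above. So each $V_\ell$ carries a smooth clock with $|\dot\tau-1|\le\delta$. Choose $\chi_\ell\in\mathcal C_c^\infty(V_\ell,[0,1])$ such that the sets $\{\chi_\ell=1\}$ still cover $K\setminus O$.

List the $J=(n+1)^2$ functions $\chi_\ell$ and $\chi_\ell x_i$ as $a=(a_1,\dots,a_J)$, and let $\tau_j$ be the clock belonging to $a_j$. On $K$ we have $0\le a_j\le C_0$. If $\chi_\ell(x)=1$, then

$$x-x'=\big(\chi_\ell(x)x-\chi_\ell(x')x'\big)-\big(\chi_\ell(x)-\chi_\ell(x')\big)x'.$$

Hence

$$|x-x'|\le C_0|a(x)-a(x')|\qquad\text{for }x\in K\setminus O,\ x'\in K.\tag{9}$$

*Step 3: modulation.* Let $w_0$ be the first component of $\eta$. For $j=1,\dots,J$, define successively

$$\phi_j=a_je^{\mathrm i\omega_j\tau_j},\qquad w_j=w_{j-1}+\delta^j\operatorname{Re}\phi_j,\qquad\Xi_j=\big(\operatorname{Re}\phi_j,\ \operatorname{Im}\phi_j,\ \delta^{-j}w_{j-1}\big)^\top,$$

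where $\phi_j$ is extended by zero and $\omega_j>0$ is so large that

$$\sup|\dot a_j|+\delta^{-j}\sup|\dot w_{j-1}|\le\delta\omega_j.$$

This choice is possible because $w_{j-1}$ involves only the earlier frequencies. Put

$$S=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad c=\begin{bmatrix}1&0&1\end{bmatrix}.$$

The bound on the clocks and the choice of $\omega_j$ give

$$|\dot\Xi_j-\omega_jS\,\Xi_j|\le C\delta\omega_j.\tag{10}$$

Define

$$y=\eta(x)+(w_J(x)-w_0(x))\,\mathbb 1_1+\delta^{J+1}u,\qquad v=\delta^{-J-1}y.$$

Then $v$ has the form $u+\alpha(x)$. Since $c\,\Xi_j=\delta^{-j}w_j$,

$$|y-\eta|\le C\delta,\qquad|\delta^{-j}y_1-c\,\Xi_j|\le C\delta.\tag{11}$$

*Step 4: the linear model.* Choose $\omega_0>0$ with $\sup|\dot\eta|+\sup|\dot\Theta|\le\delta\omega_0$, and put $\Xi_0=\eta$. Consider

$$\begin{aligned}
\dot z_\Theta&=-\omega_0z_\Theta,\\
\dot z_0&=\omega_0(y-z_0),\\
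\dot z_j&=\omega_j\big((S-c^\top c)z_j+\delta^{-j}c^\top y_1\big),\qquad1\le j\le J,
\end{aligned}$$

started at the values of $\Theta,\Xi_0,\dots,\Xi_J$ at $x(0)$. This is a linear time-invariant system with input $v$. It is Hurwitz, since $S-c^\top c$ has characteristic polynomial $s^3+2s^2+s+1$.

By (10) and (11), for $j\ge1$ the error $e_j=z_j-\Xi_j$ satisfies

$$\dot e_j=\omega_j\big((S-c^\top c)e_j+R_j\big),\qquad|R_j|\le C\delta,\qquad e_j(0)=0.$$

Rescaling time removes $\omega_j$, so $|e_j(t)|\le C\delta$ at all times. In the same way, $|z_0-\Xi_0|\le C\delta$. Finally, $e=z_\Theta-\Theta$ satisfies $\dot e=-\omega_0(e+\Theta+\dot\Theta/\omega_0)$, so $|e|\le r+\delta$.

*Step 5: normalization.* Let $\Xi=(\Xi_0,\dots,\Xi_J)$ and $C_1=\max(C_0,\operatorname{Lip}D)$. The constant $C_1$ does not depend on $\delta$. For all $x,x'\in K$,

$$|x-x'|\le|\Theta(x)-\Theta(x')|+C_1|\Xi(x)-\Xi(x')|.$$

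If both points lie in $O$, this follows from (8). Otherwise it follows from (9) and $a_j=|\phi_j|$. By the Cauchy–Schwarz inequality, the lifting

$$\Phi=\Big(\sqrt{1+\delta}\;\Theta,\ \ C_1\sqrt{1+1/\delta}\;\Xi\Big)$$

satisfies (2). Scale the states of the model by the same factors. Its squared error is then at most

$$(1+\delta)(r+\delta)^2+CC_1^2(\delta+\delta^2),$$

which tends to $r^2$ as $\delta\to0$. The lifted dimension is $n+m+3J$. This proves (i).

(ii) We may assume that $\Sigma$ is nonempty. Take an $\varepsilon$-linearization with $T=\infty$. Let $\mathcal R$ be the controllable subspace of $(A,B)$, and set

$$Z=\{\zeta\in\mathcal R:A\zeta\in\operatorname{im}B\}.$$

Since $\mathcal R=A\mathcal R+\operatorname{im}B$, the map $\mathcal R\to\mathcal R/\operatorname{im}B$ induced by $A$ is onto. Its kernel is $Z$, so $\dim Z\le m$.

For $x$ in the dense subset, steer from the common state to $x$ and stay there. Let $z_x(t)$ be the model response, which is bounded, and let $\bar z_x(t)=t^{-1}\int_0^tz_x(s)\,ds$. Integrating the model gives

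$$A\bar z_x(t)-t^{-1}\big(z_x(t)-z_x(0)\big)\in\operatorname{im}B.$$

Every limit point $\zeta_x$ of $\bar z_x(t)$ as $t\to\infty$ therefore satisfies $A\zeta_x\in\operatorname{im}B$. By (3), it also satisfies $|\zeta_x-\Phi(x)|\le\varepsilon$.

Fix one such equilibrium $x_1$ and a sequence of times along which $\bar z_{x_1}\to\zeta_{x_1}$. For every other $x$, choose $\zeta_x$ along a subsequence. All the responses have the same initial value, so their differences lie in $\mathcal R$. Thus $\zeta_x\in\zeta_{x_1}+Z$. By continuity, all of $\Phi(\Sigma)$ lies within $\varepsilon$ of this affine space.

Let $P$ be the orthogonal projection onto that space, and let $\Psi$ be a 1-Lipschitz decoder. On $\Sigma$,

$$|x-\Psi(P\Phi(x))|\le|\Phi(x)-P\Phi(x)|\le\varepsilon.$$

The range of $P$ has dimension at most $m$, so $\operatorname{wid}_m(\Sigma)\le\varepsilon$. ∎

## IV. Equicontinuous liftings and controllable systems

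The liftings in Theorem 2 oscillate ever faster as $\delta\to0$. We now show that, for non-involutive systems, a vanishing error always requires a loss of equicontinuity. The following proposition replaces the usual rank count for Jacobians.

**Proposition 4** (Dimension count). *Let $\mathcal F$ be a vector space of continuous functions that separates the points of an open set, and let $\mathcal G\subseteq\mathcal F$ have finite codimension $d$. Smooth vector fields that annihilate $\mathcal G$ in the weak sense span at most $d$ dimensions at each point.*

*Proof.* Suppose that $q$ such fields are independent at a point. Straightening each field separately shows that the functions in $\mathcal G$ are constant along its nearby integral curves. Composing the $q$ flows embeds a small $q$-dimensional cube on which all these functions are constant. A basis of a complement of $\mathcal G$ maps this cube continuously and injectively into $\mathbb R^d$. Invariance of domain gives $q\le d$. ∎

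**Theorem 3** (Rigidity with feedback). *Let $g_1,\dots,g_m$ be independent on $K$, and let $T>0$. Suppose that there are $\varepsilon_\nu$-linearizations with feedback, with $\varepsilon_\nu\to0$, whose liftings $\Phi_\nu:K\to\mathbb R^{N_\nu}$ have a common modulus of continuity. Then, for each $k\ge0$, $\Delta_k$ is involutive on every open subset of $K$ on which $\Delta_0,\dots,\Delta_k$ have constant rank.*

*Proof.* The claim is local. Replace $K$ by a closed ball in the given open set, and let $\Omega$ be a smaller concentric open ball. Reduce $T$ to a finite value such that all trajectories from $\Omega$ with $|u|\le\rho$ stay in $K$.

*Step 1: limit observables.* For each pair $a,b$ in a countable dense subset of $K$, choose unit row vectors $c_{ab}^\nu$ with

$$c_{ab}^\nu\big(\Phi_\nu(a)-\Phi_\nu(b)\big)\ge|a-b|.$$

By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that all the functions $c_{ab}^\nu(\Phi_\nu-\Phi_\nu(b))$ converge uniformly. Their limits share the modulus of continuity, so they separate the points of $K$. Let $\mathcal F$ be their linear span. Up to additive constants, each element of $\mathcal F$ is a uniform limit of functions $c^\nu\Phi_\nu$ with $|c^\nu|$ bounded.

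*Step 2: eliminating the model.* Bounded measurable functions on $[0,T]$ form a commutative ring under the convolution $(p*q)(t)=\int_0^tp(t-s)q(s)\,ds$. Write $\det_*$ for the determinant in this ring.

Take $\phi_0,\dots,\phi_m\in\mathcal F$ and $m+1$ pairs of admissible trajectories on $[0,T]$ with $x_j(0)=x_j'(0)$. We claim that

$$\det\nolimits_*\big[\phi_i(x_j(\cdot))-\phi_i(x_j'(\cdot))\big]_{i,j=0}^m=0.\tag{12}$$

By (3), this matrix is the uniform limit of the matrices with entries

$$c_i^\nu(z_j-z_j')=\sum_{l=1}^m\big(c_i^\nu e^{A_\nu(\cdot)}B_\nu\mathbb 1_l\big)*(v_j-v_j')_l,$$

where $z$ and $v$ are the signals of the $\nu$th model. Each of these matrices is the product of an $(m+1)\times m$ matrix and an $m\times(m+1)$ matrix over the ring. Its determinant is therefore zero, and (12) follows in the limit.

*Step 3: an identity for Lie derivatives.* By multilinearity, (12) persists when columns are replaced by sums or weighted integrals of such columns. It also persists under bounded pointwise limits.

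Let $\mu\in\mathcal C_c^\infty(\Omega,\mathbb R^m)$. Starting from $x$, compare the zero input with the input that equals $\rho\mathbb 1_j$ on $[0,s]$ and zero afterwards. The second trajectory is $\varphi_t(\kappa_{\min(s,t)}(x))$, where $\kappa_s$ is the time-$s$ flow of $f+\rho g_j$ followed by $\varphi_{-s}$. Note that $\partial_s\kappa_s|_{s=0}=\rho g_j$.

Integrate the resulting column against $\mu_j(x)/(\rho s)$ and sum over $j$. Change variables so that $\kappa$ acts on the smooth density $\mu_j$, and let $s\to0$. For $t>0$ we obtain, as a bounded limit, the column

$$\phi\ \longmapsto\ -\sum_j\int\phi(\varphi_t(x))\,\operatorname{div}(\mu_jg_j)(x)\,dx.$$

A second change of variables shows that this expression is smooth in $t$. Its $l$th derivative at zero is $\langle L_gL_f^l\phi,\mu\rangle$, where $L_g=(L_{g_1},\dots,L_{g_m})$.

The map $p\mapsto\sum_lp^{(l)}(0)\lambda^{l+1}$ turns convolution of smooth functions into multiplication of formal power series. Hence all minors of order $m+1$ vanish in the array

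$$H(\phi,\mu)=\sum_{l\ge0}\langle L_gL_f^l\phi,\mu\rangle\lambda^l\in\mathbb R[[\lambda]].$$

By Proposition 4, the subspace $\{\phi\in\mathcal F:L_g\phi=0\text{ on }\Omega\}$ has codimension at least $m$. We can thus choose $\psi=(\psi_1,\dots,\psi_m)^\top$ in $\mathcal F$ and test functions $\mu^1,\dots,\mu^m$ such that $H_0=[H(\psi_i,\mu^j)]$ has an invertible constant term. Define constant row vectors $h_l(\phi)$, linear in $\phi$, by

$$\sum_lh_l(\phi)\lambda^l=\big[H(\phi,\mu^1),\dots,H(\phi,\mu^m)\big]H_0^{-1}.$$

The minors bordering $H_0$ vanish, so $H(\phi,\mu)=\big(\sum_lh_l(\phi)\lambda^l\big)H(\psi,\mu)$ for every $\mu$. Comparing coefficients gives, on $\Omega$,

$$L_gL_f^l\phi=\sum_{i=0}^lh_i(\phi)\,L_gL_f^{l-i}\psi.\tag{13}$$

*Step 4: counting dimensions.* Let $\mathcal F_0=\mathcal F$ and $\mathcal F_l=\{\phi:h_0(\phi)=\dots=h_{l-1}(\phi)=0\}$. Combine (13) with the operator identity

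$$L_{G_j^l}=\sum_{i=0}^l(-1)^i\binom li L_f^{l-i}L_{g_j}L_f^i.$$

For $\phi\in\mathcal F_l$, this yields

$$L_{G_j^i}\phi=0\quad(i<l),\qquad L_{G_j^l}\phi=(-1)^lh_l(\phi)L_{g_j}\psi.\tag{14}$$

For $l\le k$, put

$$d_l=\dim h_l(\mathcal F_l)=\dim(\mathcal F_l/\mathcal F_{l+1}),\qquad m_l=\dim\Delta_l-\dim\Delta_{l-1}.$$

Since the ranks are constant, there are locally $m-m_l$ pointwise independent smooth $\mathbb R^m$-valued functions $b$ for which $\sum_jb_jG_j^l$ is a smooth combination of the $G_j^i$ with $i<l$. For each of them, (14) gives $h_l(\phi)L_{gb}\psi=0$ for all $\phi\in\mathcal F_l$.

By (13) at order zero, the $m-m_l$ independent fields $gb$ therefore annihilate the subspace

$$\{\phi'\in\mathcal F:h_0(\phi')\in h_l(\mathcal F_l)\}.$$

Its codimension is at most $m-d_l$, so Proposition 4 gives $d_l\le m_l$. Summing over $l$, we find that $\mathcal F_{k+1}$ has codimension at most $\dim\Delta_k$.

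By (14), the generators of $\Delta_k$ annihilate $\mathcal F_{k+1}$, and hence so do their brackets. By Proposition 4, the generators and their brackets together span at most $\dim\Delta_k$ dimensions. Thus $\Delta_k$ is involutive. ∎

**Remark 1.** The proofs of Theorem 3 and of the lower bound in Theorem 2 use only that $v$ is a locally bounded signal with $m$ components. Both therefore also apply when $v$ is generated by dynamic or time-varying feedback, as long as the lifting depends only on $x$.

**Corollary 1** (Linearly controllable equilibria). *Let $f(x_*)=0$, let $g_1(x_*),\dots,g_m(x_*)$ be independent, and let $\dim\Delta_{n-1}(x_*)=n$. Fix $T\in(0,\infty]$.*

*(a) $E_0(K,T)=0$ for some compact neighborhood $K$ of $x_*$ if and only if a local change of coordinates linearizes (1) exactly, without lifting.*

*(b) $E_{\rm fb}(K,T)=0$ for every sufficiently small compact neighborhood $K$ of $x_*$.*

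*(c) Suppose that all $\Delta_k$ have constant rank near $x_*$. The infimum in (b) can be approached with equicontinuous liftings on some neighborhood if and only if (1) is feedback linearizable near $x_*$.*

*Proof.* An exact linearization has zero error on every horizon. This gives the "if" statements. For the converse in (a), apply Theorem 1 on a finite horizon. The rank assumption leaves no variable $w$ in (7), and $f(x_*)=0$ gives $a=0$.

For (b), linear controllability makes $(x,u)\mapsto f(x)+g(x)u$ a submersion at $(x_*,0)$. Its zero set is locally an $m$-dimensional manifold. Since the $g_i$ are independent, the equilibrium input depends continuously on $x\in\Sigma$. So $\Sigma$ embeds in $\mathbb R^m$ when $K$ is small, and Theorem 2(i) applies.

The converse in (c) follows from Theorem 3 and Proposition 1. ∎

## V. Examples

**Example 1.** For $\dot x_1=x_1x_2+u$, $\dot x_2=0$, we have $G^k=(-x_2)^k\mathbb 1_1$. These fields commute and have rank one everywhere, so both conditions of [1] hold. However, $G^1$ vanishes exactly on $x_2=0$. By Theorem 1, $E_0>0$ on every compact neighborhood of the origin.

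In contrast, $\dot x_1=u$, $\dot x_2=-x_2^3$ satisfies the conditions of Theorem 1. It has no exact linearizing embedding near the origin, because $x_2$ decays like $t^{-1/2}$ while convergent solutions of $\dot z=Az$ converge exponentially.

**Example 2.** The system

$$\dot x_1=x_1+u,\qquad\dot x_2=x_2-x_1^2$$

is shown in [1] to have no exact Koopman linearization near the origin. Take $K=[-1,1]^2$ and $\rho=1$. Let $\bar u(s)=(1-3s+s^2)/2$, which produces $x_1(s)=s(1-s)/2$ from the origin.

The inputs $\bar u$ and $-\bar u$ reach the same state at time one. Proposition 3, with $d=2\bar u$ and $u'=0$, gives

$$E_0(K,1)\ge\frac14\int_0^1e^{1-s}s^2(1-s)^2\,ds>\frac1{120}.$$

No increase of the lifted dimension gets below this value. On the other hand, $\Sigma$ is an arc of the parabola $x_2=x_1^2$. Theorem 2 therefore gives $E_{\rm fb}(K,\infty)=0$.

**Example 3.** Consider the ball and beam [12] with unit parameters:

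$$\dot x_1=x_2,\qquad\dot x_2=x_1x_4^2-\sin x_3,\qquad\dot x_3=x_4,\qquad\dot x_4=u.$$

In any box $K$, the set $\Sigma=\{x_2=x_4=\sin x_3=0\}$ consists of finitely many disjoint segments. It embeds in $\mathbb R$, so $E_{\rm fb}(K,\infty)=0$ however large the box is.

The distribution $\Delta_1$ has rank two, and $[g,G^1]=-2x_1\mathbb 1_2$ lies outside it when $x_1\ne0$. By Theorem 3, the error cannot tend to zero along equicontinuous liftings.

**Example 4.** For the unicycle $\dot x=(u_1\cos x_3,\ u_1\sin x_3,\ u_2)$, let $K$ be a ball of radius $R$. Here $\Sigma=K$, and Chow's theorem connects the center to every interior point within $K$. By the Borsuk–Ulam theorem, every continuous map from $K$ to $\mathbb R^2$ identifies two antipodal boundary points. Hence $\operatorname{wid}_2(K)=R$, and

$$E_{\rm fb}(K,\infty)=R.$$

This is the error of always predicting the center of the ball.

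## VI. Discussions and conclusion

Corollary 1 describes the approximate counterpart of the comparison in [1] between Koopman and feedback linearization. Near a linearly controllable equilibrium, lifting alone gives arbitrary accuracy only when no lifting is needed. Lifting combined with feedback always gives it, provided the control vector fields are independent. Under constant ranks, equicontinuity reduces this larger class to the feedback linearizable systems.

The construction in Theorem 2 is not a method of controller design. Its feedback has high gain, and the input bound becomes the thin, state-dependent constraint $|v-\alpha(x)|\le\rho$. Its consequence for learning is that a small error, in a model with a learned input transformation, is by itself no evidence of feedback linearizability. This holds even with fixed dimension, a stable $A$ and a 1-Lipschitz decoder. Theorem 3 shows that controlling the regularity of the encoder restores the classical obstructions.

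We have not determined $E_{\rm fb}(K,T)$ for finite $T$ when the width is positive. A global version of Theorem 1, the smallest possible $N$ in Theorem 2, and the rate at which the Lipschitz constant of the lifting must grow also remain open.
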